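\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{coroll}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}
\numberwithin{equation}{section}

\def\EE{\mathsf E}
\def\PP{\mathsf P}
\def\BB{\mathcal B}
\def\CC{\mathcal C}
\def\DD{\mathcal D}
\def\LL{\mathbb L_X}
\def\RR{\mathbb R}
\def\eps{\varepsilon}

\begin{document}
\title{\textbf{A short proof of De Angelis' theorem \\ on the continuity of optimal stopping boundaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of De Angelis' continuity theorem for the free-boundary of a finite-horizon optimal stopping problem driven by a one dimensional diffusion. As in that theorem, the value function $V$ is continuous, the continuation set lies above a graph $b$, and the gain $G$ is $C^{1,2}$ near the graph on the continuation side. Let $H=G_t+\LL G$, where $\LL$ is the generator. If $H$ is bounded above by a negative constant near each boundary point, then $b$ is continuous wherever it is increasing. If, near each boundary point, $H_x$ is bounded below by a positive constant and $V-G$ increases in space, then $b$ is continuous wherever it is decreasing. Each statement follows from the second derivative test, applied at a maximum of one explicit function. When both conditions hold, the same two arguments give continuity on the open time interval with no monotonicity assumption on $b$.
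\end{abstract}

\noindent\textbf{MSC2010 Classification:} 60G40, 60J60, 35R35, 35K20.

\medskip
\noindent\textbf{Key words:} optimal stopping, one dimensional diffusions, continuous free-boundaries, maximum principle, doubling of variables.

\section{Introduction}
This note concerns the boundary of the stopping set in the problem
\begin{align}\label{problem}
V(t,x):=\sup_{0\le\tau\le T-t}\EE_x\big[G(t+\tau,X_\tau)\big],
\end{align}
where $T$ is finite, $X$ is a real valued diffusion with generator $\LL$, and $\tau$ ranges over stopping times. We consider the case in which one should stop as soon as $X$ is at or below a time-dependent level $b$, and we ask when $b$ is continuous. The question matters because the usual description of $b$, as the unique solution of an integral equation, holds within a class of continuous functions (see \cite{Pe05} and \cite{PS}).

Continuity was studied by variational methods in \cite{Fr75}, and has been checked separately in many models. De Angelis \cite{DeA} gave a general criterion in terms of the local behaviour of $H:=G_t+\LL G$. He integrates the equation for $V$ against a test function in a rectangle adjacent to a supposed jump. For increasing boundaries the resulting error is controlled either by a H\"older modulus for $V$, or by a moment condition on $G$ together with exit time estimates. For decreasing boundaries the equation is first differentiated in space, which calls for third derivatives of $V$ and smoother coefficients.

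Later work has widened the setting. Peskir \cite{Pe19} excludes jumps for two dimensional diffusions with H\"older coefficients, using smooth fit, regularity theory for PDEs and local time-space calculus. Cai, De Angelis and Palczewski \cite{CDP} extend the test function method to monotone stopping surfaces when $V$ is $C^1$. De Angelis and Stabile \cite{DS} obtain Lipschitz boundaries without monotonicity from probabilistic formulae for the gradient of $V$, under further differentiability and integrability assumptions on the data.

Our aim is to show that the theorem of \cite{DeA} needs only the continuity of $u:=V-G$, the equation $u_t+\LL u=-H$ inside the continuation set, and the signs of derivatives at a maximum. For increasing boundaries we maximise $u$ minus a small parabola. For decreasing boundaries we maximise the difference between the values of $u$ at two points, minus a small paraboloid. There are no test functions or adjoint operators, no rates of convergence, and no derivatives of $V$ at the boundary. The equation is never differentiated. The H\"older and moment conditions of \cite{DeA} turn out to be unnecessary. Moreover, when the two local conditions of that paper hold together, $b$ is continuous on $(0,T)$ whether or not it is piecewise monotone.

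Both devices have a long history. The first is the barrier argument behind the support estimates of Br\'ezis and Friedman \cite{BF} and Caffarelli's non-degeneracy lemma \cite{Ca} (see \cite[Proposition 4.1]{LM} for a parabolic statement), and we claim no novelty for it. The second is an elementary form of the doubling of variables used for viscosity solutions \cite{CIL}. We have not found it used to exclude jumps of a stopping boundary, nor have we found Corollary \ref{cor} under these purely local hypotheses.

Section 2 fixes the setting and compares our hypotheses with those of \cite{DeA}. Section 3 treats increasing, decreasing and general boundaries in turn, and ends with time-independent gains and two extensions.

\section{Setting and Assumptions}
Let $B$ be a standard Brownian motion with its completed natural filtration. Under $\PP_x$, let $X$ be the unique strong solution of
\[
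dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x,
\]
so that $\LL f=\frac12\sigma^2f''+\mu f'$. Given $G:[0,T]\times\RR\to\RR$, define $V$ by \eqref{problem}. We assume:
\begin{itemize}
\item[(\textbf{A.1})] \emph{$\mu$ and $\sigma$ are locally Lipschitz, and $\sigma>0$.}
\item[(\textbf{A.2})] \emph{$G$ is upper semi-continuous.}
\item[(\textbf{A.3})] \emph{$V$ is continuous on $(0,T)\times\RR$.}
\end{itemize}
Put $u:=V-G\ge0$. The continuation set is $\CC:=\{u>0\}$ and the stopping set is $\DD:=\{u=0\}$. As in \cite{DeA}, it is part of the setting that $\DD$ is closed in $[0,T]\times\RR$ and that the first entry time into $\DD$ is optimal.

We use two standard facts of Markovian optimal stopping (see \cite[Sections 2.2 and 7.1]{PS}), which also underlie \cite{DeA}. First, $V$ is $C^{1,2}$ in $\CC\cap\{t>0\}$ and
\begin{align}\label{pde}
V_t+\LL V=0\qquad\text{in }\CC\cap\{t>0\}.
\end{align}
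Second, $V$ is superharmonic: for every stopping time $\theta\le T$,
\begin{align}\label{super}
V(0,z)\ge\EE_z\big[V(\theta,X_\theta)\big].
\end{align}
The second fact is needed only at time $0$, where (\textbf{A.3}) gives no information.

\begin{ass}\label{ass}
There is a function $b:[0,T)\to\RR$ such that
\[
\CC=\{(t,x)\in[0,T)\times\RR:\ x>b(t)\}.
\]
\end{ass}
\noindent Since $\DD$ is closed, $b$ is upper semi-continuous:
\begin{align}\label{usc}
\limsup_{t\to t_0}b(t)\le b(t_0),\qquad t_0\in[0,T).
\end{align}
The last standing assumption concerns $G$ on the continuation side of the boundary.
\begin{itemize}
\item[(\textbf{A.4})] \emph{For each $t_0\in[0,T)$ there is an open ball $\BB$ with centre $(t_0,b(t_0))$ such that $G\in C^{1,2}(\overline{\BB\cap\CC})$.}
\end{itemize}
On $\BB\cap\CC$ we write $H:=G_t+\LL G$. The next two conditions are assumed only where stated. The ball and the constants may depend on $t_0$.
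\begin{itemize}
\item[(\textbf{C.1})] \emph{Each ball in (\textbf{A.4}) can be chosen so that $H\le-\ell$ in $\BB\cap\CC$ for some $\ell>0$.}
\item[(\textbf{C.2})] \emph{Each ball in (\textbf{A.4}) can be chosen so that, for some $\ell'>0$,
\[
H(t,y)-H(t,x)\ge\ell'(y-x)\qquad\text{and}\qquad u(t,y)\ge u(t,x)
\]
whenever $(t,x),(t,y)\in\BB\cap\CC$ and $x<y$.}
\end{itemize}

\begin{remark}
These hypotheses follow from the corresponding ones in \cite{DeA}. There, (\textbf{A.1}) also asks that $\mu$ be piecewise $C^2$ and $\sigma$ piecewise $C^3$. Condition (\textbf{C.2}) there asks that $G_{tx}$ and $G_{xxx}$ be continuous, $H_x\ge\ell'$ and $V_x\ge G_x$ in $\BB\cap\CC$. In that case $H(t,\cdot)$ is locally Lipschitz, and integration in $x$ gives our version. We do not assume conditions (\textbf{C.3}) and (\textbf{C.4}) of \cite{DeA}, which are the H\"older and moment conditions mentioned above.
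\end{remark}

\begin{remark}\label{remT}
The whole line $\{T\}\times\RR$ lies in $\DD$, so the sets $\CC$ and $\DD$ do not determine a value $b(T)$, and any statement about continuity at $T$ needs a convention. We set $b(T):=b(T-)$ when $b$ is monotone near $T$. The case of a prescribed value $b(T)$ is discussed at the end of Section 3.
\end{remark}

The words increasing and decreasing are meant in the weak sense.

\section{Continuity of the free-boundary}
Assumptions (\textbf{A.1})--(\textbf{A.4}) and Assumption \ref{ass} are in force throughout this section. Given $t_0\in[0,T)$, write $b_0:=b(t_0)$ and let $\BB$ be the corresponding ball. We shrink its radius $\eps$ so that $\eps<\min\{1,T-t_0\}$, and so that $\eps<t_0$ if $t_0>0$.

The function $u$ is continuous on $\BB\cap\{t>0\}$. Indeed, this set is covered by the closed sets $\overline{\BB\cap\CC}$ and $\DD$, and $G$ is continuous on the first while $u$ vanishes on the second. By \eqref{pde},
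\begin{align}\label{equ}
u_t+\LL u=-H\qquad\text{in }\BB\cap\CC\cap\{t>0\}.
\end{align}

Let $K$ be the maximum of $\sigma^2+4|\mu|$ on $[b_0-1,b_0+1]$. Take $x,y$ in this interval, $\eta>0$, and $f$ of class $C^2$ near $y$. The second derivative test gives
\begin{align}\label{test}
z\mapsto f(z)-\eta(z-x)^2\ \text{ has a local maximum at $y$}\quad\Longrightarrow\quad\LL f(y)\le K\eta,
\end{align}
because then $|f'(y)|=2\eta|y-x|\le4\eta$ and $f''(y)\le2\eta$.

Our first result contains Theorems 3.1 and 3.2 of \cite{DeA}.

\begin{theorem}\label{th-incr}
Under (\textbf{C.1}), $b$ is left-continuous on $(0,T)$. In particular, $b$ is continuous on every interval $[t_1,t_2]\subset[0,T]$ on which it is increasing.
\end{theorem}
\begin{proof}
Fix $t_0\in(0,T)$ and $\delta\in(0,\eps/3)$. Put $x:=b_0-2\delta$ and $J:=[x-\delta,x+\delta]$, and choose $\eta>0$ with $K\eta<\ell$. Since $u$ is continuous and vanishes on $\{t_0\}\times J$, there is $h>0$ such that $[t_0-h,t_0+h]\times J\subset\BB$ and $u\le\eta\delta^2$ on this rectangle. We claim that, for $t_0-h\le s\le t\le t_0+h$,
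\begin{align}\label{back}
b(t)\ge b_0-\delta\quad\Longrightarrow\quad b(s)\ge b_0-2\delta.
\end{align}

Suppose this fails for some $s$ and $t$. Then $u(t,\cdot)=0$ on $J$ and $u(s,x)>0$. On $[s,t]\times J$ consider
\[
\Phi(r,y):=u(r,y)-\eta(y-x)^2.
\]
We have $\Phi(s,x)>0$, while $\Phi\le0$ if $r=t$ or $|y-x|=\delta$. Hence $\Phi$ attains a positive maximum at a point $(r,y)$ with $r<t$ and $|y-x|<\delta$. At this point $u>0$, so \eqref{equ} applies. Also $u_t\le0$ there because $r<t$, and $\LL u\le K\eta$ by \eqref{test}. Thus
\[
\ell\le-H(r,y)=(u_t+\LL u)(r,y)\le K\eta<\ell,
\]
a contradiction. This proves \eqref{back}.

Taking $t=t_0$ in \eqref{back} gives $\liminf_{s\uparrow t_0}b(s)\ge b_0-2\delta$. As $\delta$ is arbitrarily small, left-continuity follows from \eqref{usc}. Finally, \eqref{usc} shows that an increasing $b$ is right-continuous.
\end{proof}

The sign of $H$ cannot give the same control to the right of $t_0$. For example, $(t-t_0)^+$ solves $u_t+\LL u=1$ where it is positive, yet it leaves zero along a whole line at once. Condition (\textbf{C.2}) suggests comparing two points instead. Roughly, if $u$ left zero along a segment it would grow at rate $-H$. It would then grow more slowly at the higher point, although it must be at least as large there. The next proof makes this precise, and yields Theorem 3.3 of \cite{DeA}.

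\begin{theorem}\label{th-decr}
Under (\textbf{C.2}), $\limsup_{t\downarrow t_0}b(t)=b(t_0)$ for every $t_0\in[0,T)$. In particular, $b$ is continuous on every interval $[t_1,t_2]\subset[0,T]$ on which it is decreasing.
\end{theorem}
\begin{proof}
In view of \eqref{usc}, suppose that $\limsup_{t\downarrow t_0}b(t)<b_0$. Then we can find $\delta>0$, points $x_1$ and $x_2=x_1+3\delta$ with $b_0-\eps<x_1-\delta$ and $x_2+\delta<b_0$, and a time $t'\in(t_0,t_0+\delta^2]$, such that
\[
(t_0,t']\times[x_1-\delta,x_2+\delta]\subset\BB\cap\CC.
\]
Since $x_2<b_0$, continuity of $u$ gives
\begin{align}\label{vanish}
\lim_{s\downarrow t_0}u(s,x_2)=0.
\end{align}
(The case $t_0=0$ is checked at the end of the proof.)

Put $J_i:=[x_i-\delta,x_i+\delta]$ and choose $\eta>0$ with $(2K+1)\eta<\ell'\delta$. On $(t_0,t']\times J_1\times J_2$ we have $y_2-y_1\ge\delta$, and we consider
\[
\Phi(r,y_1,y_2):=u(r,y_1)-u(r,y_2)+\eta\big[(t'-r)-(y_1-x_1)^2-(y_2-x_2)^2\big].
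\]
By \eqref{vanish} and $u\ge0$, there is $s\in(t_0,t')$ with $\Phi(s,x_1,x_2)>0$. On the other hand $u(r,y_1)\le u(r,y_2)$ by (\textbf{C.2}), so $\Phi\le0$ if $r=t'$ or if $|y_i-x_i|=\delta$ for some $i$. Hence the maximum of $\Phi$ over $[s,t']\times J_1\times J_2$ is attained at a point with $r<t'$ and with each $y_i$ interior to $J_i$. At this point $\Phi_r\le0$, and \eqref{test} applies to $u(r,\cdot)$ at $y_1$ and to $-u(r,\cdot)$ at $y_2$. That is,
\[
u_t(r,y_1)-u_t(r,y_2)\le\eta,\qquad\LL u(r,y_1)\le K\eta,\qquad-\LL u(r,y_2)\le K\eta.
\]
Adding these and using \eqref{equ} and (\textbf{C.2}), we reach the contradiction
\[
\ell'\delta\le H(r,y_2)-H(r,y_1)\le(2K+1)\eta<\ell'\delta.
\]
This proves the first assertion. A decreasing $b$ is therefore right-continuous, and it is left-continuous by \eqref{usc}.

It remains to check \eqref{vanish} for $t_0=0$, since $V$ is not assumed continuous at that time. Start $X$ at $z:=x_2+\delta/2$ and let $\rho$ be its exit time from $(x_2,x_2+\delta)$. For $s\in(0,t']$, by \eqref{super} and the monotonicity of $u(s,\cdot)$,
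\[
G(0,z)=V(0,z)\ge\EE_z\big[G(s\wedge\rho,X_{s\wedge\rho})\big]+u(s,x_2)\,\PP_z(\rho>s).
\]
By (\textbf{A.4}), $G$ is continuous on $[0,t']\times J_2$. So as $s\downarrow0$ the expectation tends to $G(0,z)$ and the probability tends to $1$, which gives \eqref{vanish}.
\end{proof}

Together the two proofs give Corollary 3.4 of \cite{DeA}, and remove its monotonicity assumption on the open interval.

\begin{coroll}\label{cor}
Under (\textbf{C.1}) and (\textbf{C.2}), $b$ is continuous on $(0,T)$. If $b$ is also monotone near $0$ and near $T$, in particular if it is piecewise monotone, then it is continuous on $[0,T]$.
\end{coroll}
\begin{proof}
Left-continuity is Theorem \ref{th-incr}. Fix $t_0\in(0,T)$ and take $\delta$ and $h$ as in \eqref{back}. By Theorem \ref{th-decr} there is $t\in(t_0,t_0+h]$ with $b(t)\ge b_0-\delta$. Then $b\ge b_0-2\delta$ on all of $[t_0,t]$ by \eqref{back}. Since $\delta$ is arbitrarily small, \eqref{usc} gives right-continuity at $t_0$. If $b$ is monotone near $0$, then $b(0+)$ exists and equals $b(0)$ by Theorem \ref{th-decr}. At $T$ we use the convention of Remark \ref{remT}.
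\end{proof}

Time-independent gains, treated in Proposition 3.5 of \cite{DeA}, need no separate continuity argument.

\begin{prop}
If $G$ does not depend on time and (\textbf{C.1}) holds, then $b$ is increasing and continuous on $[0,T]$.
\end{prop}
\begin{proof}
The set of admissible stopping times in \eqref{problem} shrinks as $t$ grows. Hence $u(\cdot,x)$ is decreasing and $b$ is increasing, and Theorem \ref{th-incr} applies.
\end{proof}

We close with two extensions. First, suppose that a value $b(T)$ is prescribed, that $V$ is continuous up to time $T$, and that (\textbf{A.4}) and (\textbf{C.1}) also hold at $(T,b(T))$. The proof of \eqref{back} with $t=t_0=T$ uses only times $r\le T$, and it gives $\liminf_{s\uparrow T}b(s)\ge b(T)$. So a boundary that is increasing on $[t_1,T]$ is continuous at $T$ in this case too.

Second, suppose that the problem includes a continuous discount rate $\lambda(x)\ge0$ and a running cost $c(t,x)$, and that $V$ is a classical solution of $V_t+\LL V-\lambda V=c$ in $\CC$. Impose (\textbf{C.1}) and (\textbf{C.2}) on $H:=G_t+\LL G-\lambda G-c$. Then \eqref{equ} becomes $u_t+\LL u=\lambda u-H$. The proof of Theorem \ref{th-incr} is unaffected, because $\lambda u\ge0$. In the proof of Theorem \ref{th-decr}, the bound $(2K+1)\eta$ increases by at most $\lambda(y_2)u(r,y_2)$. For $t_0>0$ this term is uniformly small when $t'$ is close to $t_0$, so the contradiction persists. Both theorems and Corollary \ref{cor} therefore remain valid on $(0,T)$.

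\end{document}
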